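# LOCAL CONVERGENCE OF THE CYCLIC RELAXATION METHOD WITHOUT FEJÉR MONOTONICITY, AND A LENGTH BOUND FOR CYCLIC PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cyclic projections onto $m$ closed convex sets in $E^n$ with respect to a nondegenerate $C^4$ divergence that need not satisfy any Pythagorean inequality. The method converges whenever it starts within $c/(m\ln 2m)$ of a common point lying in a fixed compact subset of the domain. The constant $c$ does not depend on $m$ or on the sets, and in general the radius is optimal up to the logarithm. The proof rests on a bound for the length of the trajectory, recorded once per cycle. For orthogonal projections this length is at most $C_n\,m\ln 2m$ times the diameter of the recorded points, whether or not the sets intersect.

---

Consider closed convex sets $A_1,\dots,A_m$ in the Euclidean space $E^n$, with intersection $R$, and an open convex set $S\subset E^n$. A function $D(x,y)$ on $S\times S$ will be called a **divergence** if it has three properties.

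(I). $D$ vanishes on the diagonal and is positive off it.

(II). $D\in C^4$, and the matrix $G_D(y)=\nabla^2_{xx}D(y,y)$ is positive definite for every $y\in S$.

(III). If $y_k\to y\in S$ and $D(x_k,y_k)\to0$, then $x_k\to y$.

Property (III) follows from the other two when $D$ is convex in $x$. A **$D$-projection** of $y$ onto a set $A$ is a minimizer of $D(\cdot,y)$ on $A\cap S$.

Assign a divergence $D_i$ to each set $A_i$. In a **cyclic relaxation sequence** $\{x_t\}$, the point $x_{km+i}$ is a $D_i$-projection of $x_{km+i-1}$ onto $A_i$ $(1\le i\le m)$. We write

$$x_k^i=x_{km+i},\qquad e_k^i=x_k^i-x_k^{i-1},\qquad y_k=x_{km},\qquad v_k=y_{k+1}-y_k,\qquad s_k=|v_k|.$$

Bregman [1] imposed a convexity condition on differences of values of $D$, which forces $D(z,x_t)$ to decrease for each $z\in R\cap S$. This Fejér monotonicity, exact or up to summable errors, also underlies the later extensions [2–5]. Local convergence theorems that do without it, such as [6, 7], assume transversality or an angle condition on the sets.

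We show that near a common point neither kind of assumption is needed (Theorem 2). The errors made in single steps largely cancel over a cycle, and what remains is controlled by $\sum s_k$. The main task is therefore to bound this sum. The sum of the individual steps cannot serve, since it may diverge already for a line and a convex set in the plane [8].

The first lemma adapts the mean width argument of Manselli and Pucci [9], in the form given to it for $\lambda$-curves in [10].

**Lemma 1.** *Let the points $u_0,\dots,u_b\in E^n$ form a set of diameter at most $\rho$. Let $\eta_\nu\ge0$ and*

$$|u_\mu-u_\nu|\le|u_\mu-u_{\nu-1}|+\eta_\nu\qquad(1\le\nu\le\mu\le b).$$

*Then $\sum|u_\nu-u_{\nu-1}|\le C_n(\rho+\sum\eta_\nu)$, where $C_n$ depends only on $n$.*

**Proof.** Put $\lambda=1/(2n+4)$ and $q_\nu=\big(u_\nu,\lambda^{-1}(\eta_1+\dots+\eta_\nu)\big)\in E^{n+1}$. For $\alpha\le\beta\le\gamma$ the hypothesis gives

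$$|q_\gamma-q_\beta|\le|q_\gamma-q_\alpha|+\lambda|q_\beta-q_\alpha|.$$

Fix $\alpha$ with $q_{\alpha+1}\ne q_\alpha$. Taking $\beta=\alpha+1$ and using the triangle inequality, we get $|q_\gamma-q_\alpha|\ge\frac13|q_{\alpha+1}-q_\alpha|$ for all $\gamma>\alpha$. Let $\xi_\gamma$ be the unit vector along $q_\gamma-q_\alpha$. For $\alpha<\beta\le\gamma$,

$$|q_\gamma-q_\beta|\ge(\xi_\gamma,q_\gamma-q_\beta)=|q_\gamma-q_\alpha|-(\xi_\gamma,\xi_\beta)|q_\beta-q_\alpha|,$$

so $(\xi_\beta,\xi_\gamma)\ge-\lambda$. A convex combination of at most $n+2$ of these vectors therefore has squared norm at least $1/(n+2)-\lambda=\lambda$. By Carathéodory's theorem and separation, some unit vector $\xi$ satisfies $(\xi,\xi_\gamma)\ge\sqrt\lambda$ for all $\gamma>\alpha$.

For unit vectors $\theta$ put $h_\alpha(\theta)=\min_{\gamma\ge\alpha}(\theta,q_\gamma)$. Then $h_{\alpha+1}\ge h_\alpha$ everywhere, and

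$$h_{\alpha+1}(\theta)-h_\alpha(\theta)\ge\tfrac16\sqrt\lambda\,|q_{\alpha+1}-q_\alpha|\qquad\text{if }|\theta-\xi|\le\tfrac12\sqrt\lambda .$$

Integrate over the sphere and sum over $\alpha$. Since $h_b-h_0\le\rho+\lambda^{-1}\sum\eta_\nu$, the assertion follows. ∎

The next lemma contains the main argument. In it, points $x_0,\dots,x_{Nm}$ are given together with vectors $p_k^i$ $(0\le k<N,\ 1\le i\le m)$, which will later be inner normals to the sets. Put

$$p_k=\sum_ip_k^i,\qquad \Pi(k,l)=\sum_i\big(|e_l^i-e_k^i|^2+|p_l^i-p_k^i|^2\big).$$

**Lemma 2.** *Suppose that for some $\Lambda\ge1$ and $\varepsilon_k\ge0$*

$$(p_k^i,\,x_l^i-x_k^i)\ge0\qquad(k,l<N,\ 1\le i\le m),\tag{1}$$

$$|p_k-v_k|\le\tfrac12s_k\qquad(k<N),\tag{2}$$

$$|y_{l+j}-y_{k+j}|^2+\sum_{h=0}^{j-1}\Pi(k+h,l+h)\le\Lambda|y_l-y_k|^2\qquad(k\le l\le l+j\le N),\tag{3}$$

$$|y_{l+1}-y_{k+1}|\le|y_l-y_k|+\varepsilon_k+s_l\qquad(k\le l<N).\tag{4}$$

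*Let $\rho$ bound both $\sum\varepsilon_k$ and the diameter of $\{y_0,\dots,y_N\}$. Then*

$$s_k\le\frac{Cm\rho}{k+1}\quad(k<N),\qquad\sum_{k<N}s_k\le C'\rho\,m\ln2m,$$

*where $C$ depends only on $\Lambda$, and $C'$ only on $\Lambda$ and $n$.*

**Proof.** We may assume $N\ge5$. Taking $l=k+1$ in (3) gives

$$s_{k'}\le\sqrt\Lambda\,s_k\quad(k\le k'<N),\qquad\sum_{k<k'<N}\Pi(k'-1,k')\le\Lambda s_k^2.\tag{5}$$

Let $J$ be the largest integer with $2^J<N$, and put $a_j=2^js_{2^j}$ for $0\le j\le J$. For $1\le j<J$ let $\rho_j$ be the diameter of the block $\{y_k:2^j\le k\le2^{j+1}\}$. We first bound $a_{j+1}$ in terms of $\rho_j$, and then bound $\sum\rho_j$.

Fix $1\le j<J$ and put $T=2^{j-1}$. By (3), $\sum_{l=2T}^{3T-1}\Pi(l,l+h)\le\Lambda\rho_j^2$ for each $h=1,\dots,T$. Hence some $l$ with $2T\le l<3T$ satisfies

$$\sum_{k=l+1}^{l+T}\Pi(l,k)\le\Lambda\rho_j^2.\tag{6}$$

Until (8), sums over $k$ run from $l+1$ to $l+T$. Put $w_k^i=x_k^i-x_{k-1}^i$. By (1), for every $i$,

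$$\sum_k(p_k^i-p_l^i,\,w_k^i)=\sum_k(p_k^i,\,x_k^i-x_{k-1}^i)-(p_l^i,\,x_{l+T}^i-x_l^i)\le0.\tag{7}$$

The vector $v_k-w_k^i=\sum_{i'>i}(e_k^{i'}-e_{k-1}^{i'})$ has norm at most $\sqrt{m\Pi(k-1,k)}$. Add the inequalities (7) and apply the Cauchy–Schwarz inequality, (5) and (6):

$$\sum_k(p_k-p_l,\,v_k)\le\sum_k\sum_i|p_k^i-p_l^i|\,|v_k-w_k^i|\le m\sum_k\sqrt{\Pi(l,k)\,\Pi(k-1,k)}\le\Lambda m\rho_js_l.$$

By (2) we have $(p_k,v_k)\ge\frac12s_k^2$, and also

$$\sum_k(p_l,v_k)=(p_l,\,y_{l+T+1}-y_{l+1})\le\tfrac32s_l\rho_j.$$

Thus $\sum_ks_k^2\le Cm\rho_js_l$. By (5), $Ts_{4T}^2\le Cm\rho_js_{2T}$, that is, $a_{j+1}^2\le Cm\rho_ja_j$. Consequently

$$a_{j+1}\le\tfrac12a_j+Cm\rho_j\qquad(1\le j<J).\tag{8}$$

Since $s_0,a_0,a_1\le2\rho$, all the $a_j$ are at most $Cm\rho$. With (5) this proves the first assertion. Writing $\sigma=\sum_{j=0}^Ja_j$, we also obtain

$$\sum_{k<N}s_k\le\rho+\sqrt\Lambda\,\sigma,\qquad\sigma\le C\rho+Cm\sum_{j=1}^{J-1}\rho_j.\tag{9}$$

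From here on the constants may depend on $n$. Fix an integer $q\ge2$, and let $j_1<\dots<j_b$ be the members of one residue class modulo $q$ in $[1,J-1]$. Put $t_0=0$, and choose successively $t_\nu\in[2^{j_\nu},2^{j_\nu+1}]$ so that the points $u_\nu=y_{t_\nu}$ satisfy $|u_\nu-u_{\nu-1}|\ge\frac12\rho_{j_\nu}$.

Let $1\le\nu<\mu\le b$ and $h=t_\nu-t_{\nu-1}$. Apply (4) $h$ times, starting from the pair of indices $(t_{\nu-1},t_\mu-h)$, and then use the triangle inequality:

$$|u_\mu-u_\nu|\le|u_\mu-u_{\nu-1}|+\sum_{t_{\nu-1}\le k<t_\nu}\varepsilon_k+2\sum_{t_\mu-h\le l<t_\mu}s_l.$$

The last sum has at most $2^{j_\nu+1}$ terms, all with $l\ge2^{j_\nu+q-1}$. By (5) it is at most $4\sqrt\Lambda\,2^{-q}a_{j_\nu+q-1}$, and this bound does not depend on $\mu$. Lemma 1 now gives

$$\sum_\nu\rho_{j_\nu}\le C\Big(\rho+2^{-q}\sum_{\nu<b}a_{j_\nu+q-1}\Big).$$

Summing over the residue classes and using (9), we find

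$$\sigma\le Cmq\rho+Cm2^{-q}\sigma.$$

Take the least $q\ge2$ with $Cm2^{-q}\le\frac12$. Then $\sigma\le C'\rho\,m\ln2m$, and (9) completes the proof. ∎

We apply this first to ordinary projections.

**Theorem 1.** *Let $\{x_t\}$ be obtained by cyclic orthogonal projection onto nonempty closed convex sets $A_1,\dots,A_m\subset E^n$, which need not intersect. Let $\rho$ be the diameter of $\{y_0,\dots,y_N\}$. Then*

$$\sum_{k<N}|y_{k+1}-y_k|\le C_n\,\rho\,m\ln2m,\qquad|y_{k+1}-y_k|\le\frac{Cm\rho}{k+1}\quad(k<N).$$

*Here $C_n$ depends only on $n$, and $C$ is absolute. The second inequality holds in every real Hilbert space.*

**Proof.** Take $p_k^i=e_k^i$. Then (1) is the variational inequality of the projection, and $p_k=v_k$, which gives (2). It follows from (1) that

$$|x_l^i-x_k^i|^2+|e_l^i-e_k^i|^2\le|x_l^{i-1}-x_k^{i-1}|^2.$$

This gives (3) with $\Lambda=2$ and (4) with $\varepsilon_k=0$, so Lemma 2 applies. Its bound for the individual $s_k$ did not use the dimension. ∎

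If $R\neq\varnothing$, then $\rho\le2\operatorname{dist}(x_0,R)$ for every $N$. More generally, every bounded trajectory in $E^n$ has $\sum s_k<\infty$, and hence $s_k=o(1/k)$, because $s_k$ is nonincreasing.

The factor $m$ cannot be removed. Take $m\ge3$ lines through the origin of the plane at successive angles $\pi/m$, and $x_0\in A_m$. Then $y_{k+1}=-\cos^m(\pi/m)\,y_k$, so $\sum s_k\ge2m|x_0|/\pi^2$.

Theorem 1 remains true for the proximal maps of $m$ proper closed convex functions. These maps satisfy the inequality displayed in its proof. Condition (1) entered Lemma 2 only through (7), and (7) is the cyclic monotonicity of the subdifferential.

For two sets, finite length is due to Böhm and Daniilidis [11]. In that case the method is a descent method for a convex function, whereas for $m\ge3$ even the limit cycles admit no variational description [12]. For linear subspaces the bound of order $1/k$ is the Ritt property of products of projections [13]. I do not know of either estimate in the literature for three or more general convex sets.

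We turn to general divergences. Let $\mathcal D$ be a finite family of divergences whose matrices are **proportional**: $G_D(y)=c_D(y)G(y)$ on $S$, where $c_D$ is a scalar function and $G$ is the matrix of one member of the family. The principal case is that of a single divergence.

Fix a compact set $Z\subset S$. Given $z\in Z$, we use affine coordinates in which $z=0$ and $G(0)=I$. They distort distances by a factor that is bounded uniformly in $z$. From now on all constants depend only on $\mathcal D$ and $Z$ (and thus on $n$). They never depend on $m$ or on the sets.

**Lemma 3.** *There are $r_0>0$ and $C_0\ge1$ with the following property. Let $D\in\mathcal D$, let $A$ be a closed convex set containing $0$, and let $|y|\le r_0$. Then $y$ has a unique $D$-projection $x$ onto $A$, and $|x|\le C_0|y|$. With $e=x-y$, the vector $p=\nabla_xD(x,y)/c_D(x)$ satisfies*

$$(p,a-x)\ge0\quad(a\in A),\qquad p=G(x)e+Q_D(x,e).\tag{10}$$

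*For arguments in a fixed neighbourhood of zero,*

$$|Q_D(x,e)|\le C|e|^2,\qquad|Q_D(x,e)-Q_D(x',e')|\le C(|e|+|e'|)\,|e-e'|+C|e|^2|x-x'|.\tag{11}$$

**Proof.** Choose $\delta>0$ so that, for $y$ in a compact neighbourhood of $Z$, the function $D(\cdot,y)$ is uniformly strongly convex on the closed ball of radius $\delta$ about $y$. By (III) and compactness, there is $\eta>0$ such that $D(x,y)\le\eta$ implies $|x-y|\le\delta$ for these $y$.

If $|y|$ is small, then $D(0,y)\le C|y|^2\le\eta$, so the minimization may be restricted to this ball. The minimizer therefore exists and is unique, and $|x-y|^2\le CD(x,y)\le C|y|^2$. The inequality in (10) is the optimality condition.

The map $(x,e)\mapsto(\nabla_xD)(x,x-e)$ is of class $C^3$ and vanishes at $e=0$. Differentiating the identity $(\nabla_xD)(x,x)=0$ shows that its derivative in $e$ at $e=0$ is $G_D(x)$. By Taylor's formula the remainder is quadratic in $e$, with coefficients of class $C^1$ in $(x,e)$. Since $c_D$ is positive and of class $C^2$, we obtain (11). ∎

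**Lemma 4.** *There is $c_1>0$ with the following property. Let $0\in R$, $D_i\in\mathcal D$, $r=|x_0|$ and $mr\le c_1$. Suppose that the points $x_0,\dots,x_\tau$ of the relaxation sequence lie in the ball $|x|\le2C_0r$, and that*

$$L=\sum_{k<N}s_k\le1,\qquad N=\lfloor\tau/m\rfloor.$$

*Then the vectors $p_k^i$ given by Lemma 3 satisfy the hypotheses of Lemma 2 with $\Lambda\le C$ and $\rho\le Cr$. Moreover,*

$$|x_\tau|^2\le r^2\big(1+C(L+r)\big),\qquad\sum_{k<N}|p_k-v_k|\le C(rL+mr^2).\tag{12}$$

**Proof.** We decrease $c_1$ as needed. In particular, we assume that $2C_0r\le r_0$ and that $0.9I\le G\le1.1I$ on the ball. Condition (1) follows from (10).

*Comparison with the common point.* Consider the steps $a<t\le b$, where $b\le\tau$ and $b-a\le m$. Put $e_t=x_t-x_{t-1}$ and $E=\sum|e_t|^2$, so that $(\sum|e_t|)^2\le mE$. On the ball, the map $\beta(x)=(G(x)-I)x$ is bounded by $Cr^2$ and has Lipschitz constant at most $Cr$. Applying (10) at the common point $0$, we get

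$$|x_t|^2-|x_{t-1}|^2+|e_t|^2=2(e_t,x_t)\le-2(\beta(x_t),e_t)+Cr|e_t|^2.$$

The sum $\sum(\beta(x_t),e_t)$ differs from $(\beta(x_a),x_b-x_a)$ by at most $CrmE$. Since $mr$ is small,

$$|x_b|^2+\tfrac12E\le|x_a|^2+Cr^2|x_b-x_a|.\tag{13}$$

Summing over the complete cycles and the final incomplete one gives the first inequality in (12). For $E_k=\sum_i|e_k^i|^2$, inequality (13) also gives

$$E_k\le Crs_k,\qquad\sum_{k<N}E_k\le Cr^2.\tag{14}$$

Replacing each $G(x_k^i)$ by $G(y_k)$ in (10), we obtain

$$|p_k-v_k|\le|(G(y_k)-I)v_k|+CmE_k\le Crs_k+CmE_k.$$

Together with (14), this proves (2) and the second inequality in (12).

*Comparison of two cycles.* Fix $k\le l<N$. Put

$$d^i=x_l^i-x_k^i,\qquad\delta^i=d^i-d^{i-1}=e_l^i-e_k^i,\qquad B^i=G(x_l^i)-G(x_k^i),$$

$$M=\max_{0\le i\le m}|d^i|,\qquad\Delta_j=\sum_{i=1}^j|\delta^i|^2,\qquad\alpha=\sqrt{m(E_k+E_l)}.$$

Let $H=G(y_k)$ and $|u|_H^2=(Hu,u)$. The sums $\sum_i|e_k^i|$ and $\sum_i|e_l^i|$ are at most $\alpha$, and $\sum_{i\le j}|\delta^i|\le\sqrt{m\Delta_j}$. Since $G\in C^2$,

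$$|B^0|\le CM,\qquad|B^i-B^0|\le C\big(\sqrt{m\Delta_j}+M\alpha\big)\quad(i\le j).$$

By (10), $p_l^i-p_k^i=H\delta^i+B^0e_l^i+\zeta^i$, where

$$\zeta^i=(G(x_k^i)-H)\delta^i+(B^i-B^0)e_l^i+Q_{D_i}(x_l^i,e_l^i)-Q_{D_i}(x_k^i,e_k^i).$$

The preceding bounds and (11) yield

$$\sum_{i\le j}|\zeta^i|\le C\big(\alpha\sqrt{m\Delta_j}+M\alpha^2\big).$$

In the term containing $B^0$ we replace $d^i$ by $d^0$, after which the steps telescope:

$$\Big|\sum_{i\le j}(B^0e_l^i,d^i)\Big|\le CM^2|x_l^j-y_l|+CM\alpha\sqrt{m\Delta_j}.$$

By (1), $(p_l^i-p_k^i,d^i)\le0$. Sum these inequalities over $i\le j$, using

$$2(H\delta^i,d^i)=|d^i|_H^2-|d^{i-1}|_H^2+|\delta^i|_H^2 .$$

The terms $CM\alpha\sqrt{m\Delta_j}$ are bounded by $0.4\Delta_j+C'mM^2\alpha^2$. We obtain, for every $j\le m$,

$$|d^j|_H^2+\tfrac12\Delta_j\le|d^0|_H^2+CM^2\big(|x_l^j-y_l|+m^2(E_k+E_l)\big).$$

By (14), the coefficient of $M^2$ is at most $C(r+m^2r^2)$, which is small. Taking the maximum over $j$ gives $M\le2|d^0|$.

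Put $\omega_k=s_k+m^2E_k$, so that $\sum_{k<N}\omega_k\le2$. The case $j=m$ now reads

$$|d^m|_H^2+\tfrac12\Delta_m\le\big(1+C(\omega_k+\omega_l)\big)|d^0|_H^2.\tag{15}$$

*Conditions (3) and (4).* By (10) and (11),

$$\Pi(k,l)\le C\Delta_m+CM^2(E_k+E_l).$$

Also $|G(y_{k+1})-H|\le Cs_k$. Hence $W(k,l)=|y_l-y_k|^2_{G(y_k)}$ satisfies

$$W(k+1,l+1)+C^{-1}\Pi(k,l)\le\big(1+C(\omega_k+\omega_l)\big)W(k,l).$$

Iterating this inequality proves (3), because $\sum\omega_k\le2$.

Finally, (15) gives $|d^m|_H\le|d^0|_H+Cr(\omega_k+\omega_l)$. The function $u\mapsto|u|_H-|u|$ has Lipschitz constant at most $C|H-I|\le Cr$, and $|d^m-d^0|\le s_k+s_l$. Therefore

$$|y_{l+1}-y_{k+1}|\le|y_l-y_k|+Cr(\omega_k+\omega_l).$$

By (14), $Cr\omega_l\le C'(r+m^2r^2)s_l\le s_l$. So (4) holds with $\varepsilon_k=Cr\omega_k$, and $\sum\varepsilon_k\le2Cr$. ∎

**Theorem 2.** *Let $\mathcal D$ be a finite family of divergences on $S\subset E^n$ with proportional matrices, for example a single divergence, and let $Z\subset S$ be compact. There are $c,C>0$, depending only on $\mathcal D$ and $Z$, for which the following holds.*

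*Let $A_1,\dots,A_m$ be any closed convex sets with a common point $z\in Z$, let $D_1,\dots,D_m\in\mathcal D$, and let*

$$|x_0-z|\le\frac{c}{m\ln2m}.$$

*Then the cyclic relaxation sequence is uniquely defined and converges to a point $x^*\in R\cap S$. Moreover, $|x_t-z|\le C|x_0-z|$ for all $t$, and*

$$\sum_{k=0}^\infty|y_{k+1}-y_k|\le C\,|x_0-z|\,m\ln2m,\qquad|y_{k+1}-y_k|\le\frac{Cm\,|x_0-z|}{k+1}.$$

**Proof.** Use the coordinates introduced above, with $r=|x_0|$. We show by induction that the hypotheses of Lemma 4 hold for every $\tau$. For $\tau=0$ this is clear if $c$ is small.

Suppose they hold for $\tau$. Lemmas 4 and 2 give $L\le Cr\,m\ln2m$. For sufficiently small $c$, chosen independently of $\tau$ and $m$, it follows that $L\le\frac12$ and, by (12), that $|x_\tau|\le2r$. By Lemma 3, the point $x_{\tau+1}$ is uniquely defined and $|x_{\tau+1}|\le2C_0r$. In passing to $\tau+1$, the sum $L$ increases by at most $4C_0r\le\frac12$. This completes the induction.

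Lemma 2 now gives both estimates for $s_k$. In particular, $y_k$ converges to some $x^*\in S$. By (14), $E_k\to0$, so $x_k^i\to x^*$ for every $i$. Since $x_k^i\in A_i$ and $A_i$ is closed, $x^*\in R$. ∎

The two restrictions in Theorem 2, on the radius and on the matrices, cannot be dropped.

**Theorem 3.** *1. There is a symmetric polynomial divergence on $E^3$, strictly convex in each variable, with the following property. For every $m\ge3$, some $m$ planes through the origin admit a nonconstant periodic relaxation sequence with $|x_0|\le7/m$.*

*2. Let $D_1,D_2$ be divergences whose matrices are not proportional at a point $w\in S$. Then for every neighbourhood $U$ of $w$ there are two hyperplanes that meet in $U$ and admit a nonconstant periodic relaxation sequence lying in $U$.*

**Proof.** 1. Using superscripts in parentheses for coordinates, let

$$2D(x,y)=(x^{(1)}-y^{(1)})^2+(x^{(2)}-y^{(2)})^2+\big(x^{(3)}-y^{(3)}+x^{(1)}y^{(2)}-x^{(2)}y^{(1)}\big)^2.$$

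This function is symmetric, and it is a positive definite quadratic form in $x-y$ for each fixed $y$. Hence it is a divergence. Put

$$\varphi=\frac{2\pi}m,\qquad a=\frac1m,\qquad b=\tan\frac\pi m+a^2\sin\varphi,\qquad x_t=(a\cos t\varphi,\ a\sin t\varphi,\ b).$$

For $g_t=\nabla_xD(x_t,x_{t-1})$, direct calculation gives

$$(g_t,x_t)=a^2(1-\cos\varphi)+a^4\sin^2\varphi-a^2b\sin\varphi=0.$$

Thus the plane $A_t=\{x:(g_t,x)=0\}$ contains both $0$ and $x_t$. By strict convexity, $x_t$ is the $D$-projection of $x_{t-1}$ onto $A_t$. The sequence has period $m$, and $|x_0|\le a+b\le7/m$.

2. Choose $u$ such that $G_{D_1}(w)u$ and $G_{D_2}(w)u$ are linearly independent, and put $w'=w+hu$ with $h>0$ small. Let $A_1$ pass through $w'$ and $A_2$ through $w$, with respective normals

$$\nabla_xD_1(w',w)=hG_{D_1}(w)u+O(h^2),\qquad\nabla_xD_2(w,w')=-hG_{D_2}(w)u+O(h^2).$$

The angle between the hyperplanes stays bounded away from zero, so they meet within $O(h)$ of $w$. As in Lemma 3, both minimizations reduce to a ball on which the objective is strictly convex. Hence $w'$ is the $D_1$-projection of $w$ onto $A_1$, and $w$ is the $D_2$-projection of $w'$ onto $A_2$. ∎

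In part 1, periodic sequences occur in every neighbourhood of the origin. So no function defined near the origin is strictly decreased by every nontrivial $D$-projection onto a plane through the origin. For this divergence, Theorem 2 cannot be obtained by finding some other distance for which the argument of [1] works.

**Remark.** Theorem 2 gives uniqueness of the limit point, a question also considered in [1]. For divergences with proportional matrices, a cyclic relaxation sequence that has a limit point $z\in R\cap S$ converges to $z$, and $\sum s_k<\infty$, wherever it starts.

To see this, apply Theorem 2 at a time when the sequence is close enough to $z$, renumbering the sets cyclically. This proves convergence. A second application, at a late time divisible by $m$, bounds the sum. The hypothesis holds, in particular, when the sequence stays in a compact subset of $S$ and $x_{t+1}-x_t\to0$.

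The results above concern cyclic control only, and they say nothing about limit points on the boundary of $S$. I do not know whether the logarithm in Theorems 1 and 2 can be removed.

We conclude with some applications.

**1. Projections in a variable metric.** Let $G(y)$ be any $C^4$ field of positive definite matrices, and let $D(x,y)=\frac12(G(y)(x-y),x-y)$. Each step is then an orthogonal projection in a scalar product chosen at the current point. Theorem 2 gives local convergence for arbitrary convex sets. No monotonicity or summability condition on the successive metrics is needed (cf. [5]).

**2. Sets that are convex in some coordinates.** Let $F$ be a $C^4$ diffeomorphism of $S$ onto an open subset of $E^n$, and let $D(x,y)=|F(x)-F(y)|^2$. The points $F(x_t)$ are obtained by ordinary nearest point projections onto the sets $F(A_i\cap S)$, which are in general not convex. Thus cyclic projections converge locally for any finite family of sets that one $C^4$ change of variables makes convex simultaneously. The sets may be tangent to infinite order and need not be subanalytic (cf. [6, 7]).

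**3. Minimization under linear constraints.** In Theorem 2, let the $A_i$ be affine subspaces, and let $\bar x$ minimize $D(\cdot,x_0)$ on $R\cap S$, where $D\in\mathcal D$. Then

$$|x^*-\bar x|\le C\,|x_0-z|^2\,m\ln2m,$$

however ill-conditioned the constraints are.

Indeed, in our coordinates $R$ is a linear subspace. Let $P$ be the orthogonal projection onto it. By (10), $Pp_k=0$, so (12) gives

$$|P(x^*-x_0)|\le\sum_k|v_k-p_k|\le Cr^2m\ln2m.$$

Lemma 3, applied to the set $R$, gives $|P(\bar x-x_0)|\le Cr^2$. It remains to note that $x^*-\bar x=P(x^*-\bar x)$.

For the divergences constructed from convex functions in [1], the limit solves the minimization problem exactly. For every divergence it solves it up to an error of second order.

**4. Alternating minimization.** Let $D$ be a jointly convex divergence, and let $A_1,A_2\subset S$ be compact convex sets with a common point. Let $x_{2k+1}$ minimize $D(\cdot,x_{2k})$ on $A_1$, and let $x_{2k+2}$ minimize $D(x_{2k+1},\cdot)$ on $A_2$. Then *for every $x_0\in S$ the sequence converges to a point of $A_1\cap A_2$, and $\sum|x_{2k+2}-x_{2k}|<\infty$.*

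The process is the relaxation method for $D(x,y)$ and $D(y,x)$. Both are divergences. They have the same matrix, as one sees by differentiating the identities $\nabla_xD(y,y)=\nabla_yD(y,y)=0$.

The numbers $D(x_{2k-1},x_{2k})$ decrease to a limit $\gamma$. For $k\ge1$, $a\in A_1$ and $b\in A_2$ we have $\gamma\le D(a,x_{2k})$ and $\gamma\le D(x_{2k-1},b)$. Hence a limit point $(a^*,b^*)$ of the pairs $(x_{2k-1},x_{2k})$ minimizes $D$ in each variable separately. Since $D$ is differentiable and jointly convex, this pair minimizes $D$ on $A_1\times A_2$. Therefore $a^*=b^*\in R$, and the Remark applies.

The five-point property assumed by Csiszár and Tusnády [14] is not needed here. An example is the squared Bures distance

$$D(X,Y)=\operatorname{tr}X+\operatorname{tr}Y-2\operatorname{tr}\,(X^{1/2}YX^{1/2})^{1/2}$$

on positive definite matrices, which is smooth, nondegenerate and jointly convex (see [15]).
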